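# The embedding dimension of Laplacian eigenfunction maps and the Willmore threshold $8\pi$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bates bounded the number of Laplacian eigenfunctions needed to embed a closed surface immersed in $\mathbb R^3$ in terms of its Gaussian curvature, mean curvature and area. We show that the three bounds can be replaced by the single condition $\int H^2\le w$ if and only if $w<8\pi$. As $w\uparrow8\pi$, the number needed grows at least like $(8\pi-w)^{-2}$. We also show that the Gaussian curvature bound can be exchanged for a bound on the genus, with a polynomial estimate. It cannot simply be omitted: embedded surfaces with $|H|\le1$ and area at most $8\pi+\epsilon$ can have arbitrarily large embedding dimension.

## 1. Introduction

Let $M$ be a smooth, closed, connected Riemannian surface, and let $\Delta=-\mathrm{div}\circ\mathrm{grad}$. Write $0=\lambda_0<\lambda_1\le\cdots$ for the eigenvalues of $\Delta$. Each orthonormal basis $\{\varphi_j\}$ of corresponding eigenfunctions defines maps
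$$\Phi^m:M\to\mathbb R^m,\qquad x\mapsto(\varphi_1(x),\dots,\varphi_m(x)).$$
Following Bates [1], the *embedding dimension* $d_-(M)$ is the least $m$ such that some basis makes $\Phi^m$ a smooth embedding. The *maximal embedding dimension* $d_+(M)$ is the least $m$ such that all bases do. Both are scale invariant. Our upper bounds concern $d_+$ and our lower bounds concern $d_-$, so none depends on a basis.

Using the eigenfunction charts of Jones, Maggioni and Schul [2], Bates bounded $d_+$, in any dimension, in terms of volume and lower bounds for Ricci curvature and injectivity radius. Portegies [3] obtained almost isometric embeddings under the same hypotheses. Wang and Zhao [4] dispensed with the injectivity radius for $n$-manifolds with $\mathrm{Ric}\ge n-1$ and almost maximal volume. These three global results all assume a pointwise lower curvature bound.

Let $K$ be the Gaussian curvature of $M$. We write $|\Omega|$ for area and $|\partial\Omega|$ for length. If $M$ is isometrically immersed in $\mathbb R^3$, then $H$ is the average of its principal curvatures, and $W(M)=\int_MH^2$ is its *Willmore energy*. One always has $W\ge4\pi$. Surfaces with $W<8\pi$ are embedded [5], and hence orientable.

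Theorem 3 of [1] bounds $d_+$ for immersed surfaces with $|K|\le\kappa_0$, $|H|\le H_0$ and $|M|\le A$. Our aim is to find how far these hypotheses can be weakened. We begin with an intrinsic estimate that needs no pointwise control of curvature. Throughout, $C$ denotes absolute constants that may change from line to line.

**Theorem 1.** *Let $E\ge2$ and $|M|=1$. Suppose that $\int_M|K|\le E$ and that*
$$|\Omega|\le E\,|\partial\Omega|^2\quad\text{for every smooth domain }\Omega\text{ with }|\Omega|\le1/E.\tag{1}$$
*Then $d_+(M)\le E^C$.*

The main result concerns the function
$$D(w):=\sup\{\,d_+(M)\mid M\text{ is immersed in }\mathbb R^3,\ W(M)\le w\,\},\qquad w\ge4\pi .$$

**Theorem 2 (Willmore threshold).**

*(a) If $M$ has genus $\gamma$ and $W(M)\le8\pi-\delta$ with $\delta>0$, then $d_+(M)\le(2+\gamma+1/\delta)^C$.*

*(b) For each $\gamma\ge2$ there is an embedded surface of genus $\gamma$ with $W(M)<8\pi$ and $d_-(M)\ge(\gamma+1)^2$.*

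*(c) $D(w)$ is finite if and only if $w<8\pi$, and*
$$\liminf_{\delta\to0^+}\ \delta^2D(8\pi-\delta)\ge(4\pi\log2)^2 .$$

Finally, we delete the Gaussian curvature bound from Bates's class:
$$\mathcal S(H_0,A):=\{\,M\mid M\text{ is immersed in }\mathbb R^3,\ |H|\le H_0,\ |M|\le A\,\}.$$

**Theorem 3 (Bounded mean curvature).**

*(a) Every $M\in\mathcal S(H_0,A)$ satisfies $d_+(M)\le(2-\chi(M)+H_0^2A)^C$.*

*(b) If $H_0^2A<8\pi$, then $d_+$ is bounded on $\mathcal S(H_0,A)$.*

*(c) If $H_0^2A>8\pi$, then $d_-$ is unbounded on the embedded members of $\mathcal S(H_0,A)$.*

We do not decide the case $H_0^2A=8\pi$, nor the exact growth rate of $D$. Remark 1 gives a polynomial upper bound for $D$.

### 1.1. Examples: tori of revolution

The other two hypotheses of Bates's theorem are easily seen to be necessary, by a variant of the stretched torus in [1]. Take a torus of revolution with radii $a\le R/2$. A function that is odd under the equatorial reflection has mean zero on each meridian, so its Rayleigh quotient is at least $1/(3a^2)$. Trigonometric polynomials of degree $j$ in the angle of revolution have quotient at most $4j^2/R^2$. Thus $\varphi_1,\dots,\varphi_{2j}$ are even when $j<R/(4a)$, and $d_-\to\infty$ as $R/a\to\infty$.

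With $a=1$, both $K$ and $H$ stay bounded. With $a=1/R$, both $K$ and the area stay bounded.

## 2. Proof of Theorem 1

Suppose that $\Phi^N$ is not an embedding for some basis. Then $\varphi_0,\dots,\varphi_N$ are annihilated by a distribution $\mu$ of one of two kinds. Either $\mu=\delta_x-\delta_y$ with $x\neq y$, or $\mu$ is differentiation along a nonzero tangent vector. Let $S$ be the support of $\mu$, and put
$$\Lambda=\lambda_{N+1},\qquad u_j=\Delta^{-j}\mu\quad(j\ge1).$$
The $u_j$ have spectrum in $[\Lambda,\infty)$. They are linearly independent, because $\mu$ has components in infinitely many eigenspaces. Off $S$ they are smooth and satisfy $\Delta^ju_j=0$. Isothermal coordinates show that $u_1=O(\mathrm{dist}_S^{-1})$ and $\nabla u_1=O(\mathrm{dist}_S^{-2})$. In particular $u_j\in H^1(M)$ for $j\ge2$.

We will find a combination of the $u_j$ that has a definite part of its norm away from $S$. This is incompatible with large $\Lambda$.

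### 2.1. Consequences of the hypotheses

In polar coordinates up to the cut locus, the area density $J$ satisfies $J''=-KJ$. So $J(\rho)\le\rho\,(1+\int|K|J)$ along each ray, and integration gives
$$|B(p,\rho)|\le(\pi+E/2)\rho^2.\tag{2}$$

By (1) and the coarea formula, $\|f\|_2\le\sqrt E\|\nabla f\|_1$ whenever $|\{f\ne0\}|\le1/E$. Applying this to $f$ and $f^2$ gives, for such $f$,
$$\|f\|_2\le\|\nabla f\|_2,\qquad\|f\|_4\le E\|\nabla f\|_2.\tag{3}$$
For arbitrary $f$, applying it to $(f^2-E\|f\|_2^2)_+$ gives
$$\|f\|_4^2\le2\sqrt E\,\|f\|_2\|\nabla f\|_2+E\|f\|_2^2.\tag{4}$$

We next use Nash's argument [6]. Let $f$ be the heat kernel at time $\tau$ with one point fixed, and let $Y(\tau)=\|f\|_2^2$. Since $\|f\|_2^3\le\|f\|_1\|f\|_4^2$, inequality (4) gives $Y'\le-Y^2/(8E)$ as long as $Y\ge4E^2$. Hence $Y\le\max(4E^2,8E/\tau)$. Integrating over the fixed point, with $\tau=1/\Lambda$, we obtain
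$$N\le C(E^2+E\Lambda).\tag{5}$$
It therefore suffices to prove $\Lambda\le E^C$.

**Lemma 1.** *There are $r\in[E^{-C},1]$ and a smooth open set $U\supset B(S,3r)$ such that $|U|\le1/E$, each component of $U$ meets $S$, and $M\setminus U$ has at most $E$ components.*

*Proof.* Take a smooth $\varrho$ with $|\varrho-\mathrm{dist}_S|<r$ and $|\nabla\varrho|\le2$. By (2) and the coarea formula, some regular value $s\in(4r,5r)$ has a level set of length at most $CEr$. Let $U_0$ consist of the components of $\{\varrho<s\}$ that meet $S$. Form $U$ by adding the components of $M\setminus U_0$ of area at most $1/E$. By (1) and (2), $|U|\le CE^3r^2$, which is at most $1/E$ for a suitable $r$. ∎

### 2.2. Green potentials

Let $G(p,q)=G_p(q)$ be the Dirichlet Green function of $U$, and let $G$ also denote the Green operator. An *atomic potential* is a function $T=\sum_{i=1}^nm_iG_{c_i}$ with all $m_i>0$. Its *mass* is $m=\sum m_i$.

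**Lemma 2.** *Let $T$ be an atomic potential.*

*(a) $|\{T>\tau\}|\le|U|e^{-\tau/(Em)}$. Consequently $\int_Ue^{T/(2Em)}\le2|U|\le1$.*

*(b) There is $q\le C(E+n)^2$ such that $T$ has at most $q$ critical values, and removing their level sets from $\{0<T<\infty\}$ leaves at most $q$ components. Each is conformally a cylinder $(a,b)\times\mathbb R/\ell\mathbb Z$, with first coordinate $T$ and $\ell\le m$. Here $b=\infty$ is allowed.*

*Proof.* The flux of $\nabla T$ through a regular level is $m$. So $\alpha(\tau)=|\{T>\tau\}|$ satisfies $\alpha/E\le-m\alpha'$, by (1) and Cauchy–Schwarz. This proves (a).

By Gauss–Bonnet, $\dim H_1(M;\mathbb Z_2)\le2E$. The union of the components of $U$ containing a pole then has Euler characteristic at least $-3E$. Critical points of a harmonic function have negative index, so by Poincaré–Hopf there are at most $n+3E$ of them.

A regular level consisting of $l$ circles cuts $M$ into more than $l-2E$ pieces. By the maximum principle, each piece contains a pole or a component of $M\setminus U$. Thus $l\le n+3E$. Between critical levels, $T$ and its harmonic conjugate provide the coordinates. ∎

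**Lemma 3.** *There is an integer $n_0\le E^C$ with the following property. For any $z\in U$, among any $n_0$ points at which $n_0\le G_z<\infty$ there are two, $p$ and $p'$, with*
$$G(p,p')\ge\min\{G_z(p),G_z(p')\}/n_0 .$$

*Proof.* Take $q$ from Lemma 2 with $n=1$, and put $n_0=2q^2(2q+2)^2$. For each given point $p$, let $\tau=G_z(p)$ and $L=\tau/(2q+2)\ge1$. Some interval $(s-L,s+L)\subset(0,\tau)$ contains no critical value of $G_z$. One circle $\Gamma$ of $\{G_z=s\}$ has harmonic measure at least $1/q$, seen from $p$ in $\{G_z>s\}$. Hence
$$f(p)\ge q^{-1}\inf_\Gamma f\quad\text{for every superharmonic }f\ge0\text{ on }U.\tag{6}$$

Two of the points, $p$ and $p'$, have their circles in the same cylinder of Lemma 2. Its circumference is $\ell\le1$. Use primes for the data of $p'$, assume $s\le s'$, and put $a=s-L$ and $b=s'+L'$. Fix $\zeta'\in\Gamma'$. For $\zeta=\sigma+i\theta$ with $a<\sigma<b$, consider
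$$g(\zeta)=-\frac1{2\pi}\log\Big|2\sinh\frac{\pi(\zeta-\zeta')}\ell\Big|+\frac{|\sigma-s'|}{2\ell}+\frac{(\min(\sigma,s')-a)(b-\max(\sigma,s'))}{\ell(b-a)} .$$
The last two terms add up to an affine function, so $G_{\zeta'}-g$ is harmonic. The sum of the first two terms is at least $-1/2$ everywhere, and at most $1/2$ at both ends. The last term vanishes at the ends. The maximum principle gives $G_{\zeta'}\ge g-1/2$. Since $b-a\le\tau'$, on $\Gamma$ we have
$$G_{\zeta'}\ge\frac{LL'}{\tau'}-1=\frac\tau{(2q+2)^2}-1\ge\frac\tau{2(2q+2)^2}.$$
Applying (6) once in each variable gives $G(p,p')\ge\tau/n_0$. ∎

Now put
$$\kappa=1+\sqrt{1+K^2},\qquad t=G\kappa+6\pi\sum_{p\in S}G_p .$$
The weight $t$ will compensate for negative curvature. We first majorize it by an atomic potential, up to an exponentially integrable error.

**Lemma 4.** *There is an atomic potential $T$ whose poles include $S$, with $n,m\le E^C$ and $\|e^{t-T}\|_{L^4(U)}\le\exp(E^C)$.*

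*Proof.* The measure $\nu=\kappa\,dA$ on $U$ has mass at most $2E$. Let $\epsilon=1/(8E)$, and let $\tau(p)$ be the least $\tau\ge0$ with $\nu\{G_p>\tau\}\le\epsilon$. The function $\tau$ is bounded, by Lemma 2(a).

Choose points $c_1,c_2,\dots$ successively. Call $p$ *uncovered* if $\tau(p)\ge n_0$ and $G(p,c_i)<\tau(p)/(2n_0)$ for every $c_i$ chosen so far. As the next point, take an uncovered one at which $\tau$ is at least half its supremum over uncovered points. Then, for $i<j$,
$$G(c_i,c_j)<\tau(c_j)/(2n_0)\le\min\{\tau(c_i),\tau(c_j)\}/n_0 .$$
By Lemma 3, almost every point lies in fewer than $n_0$ of the sets $\{G_{c_i}\ge\tau(c_i)\}$. Each of these sets has $\nu$-measure at least $\epsilon$. So the process stops after at most $2En_0/\epsilon$ steps, and then $\tau\le n_0+2n_0\sum_iG_{c_i}$.

Set $T=4En_0\sum_iG_{c_i}+6\pi\sum_{p\in S}G_p$. Then $t-T\le2En_0+R$, where
$$R(p)=\int_{\{G_p>\tau(p)\}}G_p\,d\nu .$$
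The domain of this integral has $\nu$-measure at most $\epsilon$, so Jensen's inequality gives
$$e^{4R(p)}\le1+\epsilon^{-1}\int_Ue^{G(p,z)/(2E)}\,d\nu(z).$$
By Lemma 2(a), the integral of the right side over $p$ is at most $1+16E^2$. ∎

### 2.3. Two weighted estimates

In this subsection and the next, unlabelled norms are taken on $U$, and powers of $\Delta$ applied to the $u_j$ are computed off $S$. Put
$$O=M\setminus B(S,r),\qquad[v]=\|v\|_{L^2(O)}+\|\nabla v\|_{L^2(O)} .$$
Fix a Lipschitz cutoff $0\le\psi\le1$, equal to $1$ on $B(S,r)$ and to $0$ outside $B(S,2r)$, with $|\nabla\psi|\le1/r$.

The first estimate is a Carleman inequality with a subharmonic weight, in the manner of Hörmander [7].

**Lemma 5.** *If $v\in\mathrm{span}(u_1,\dots,u_s)$, then $\|e^{-t}v\|_2\le E^C\sum_{j<s}[\Delta^jv]$.*

*Proof.* On $U\setminus S$, the metric multiplied by $e^{2t}$ has curvature $e^{-2t}(K+\kappa)\ge e^{-2t}$. Bochner's formula in that metric gives, for compactly supported 1-forms $\alpha$,
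$$\int e^{-2t}|\alpha|^2\le\int e^{-2t}\big(|d\alpha|^2+|d^*\alpha|^2\big),$$
with all quantities expressed in the original metric. For compactly supported $f$, put $F=e^{-t}f$. Then
$$\int e^{-2t}|\nabla f|^2=\int|\nabla F|^2+(|\nabla t|^2+\kappa)F^2\ge\int e^{-2t}f^2 .$$

We apply these to $\alpha=\psi\,dv$ and $f=\psi v$. This is allowed because $e^{-t}=O(\mathrm{dist}_S^3)$, so the errors from an additional cutoff near $S$ tend to zero. Since $t\ge0$, the result is
$$\|e^{-t}\psi v\|_2\le\|e^{-t}\psi\Delta v\|_2+[v]/r .$$
Iterate until $\Delta^sv=0$, and use $\|e^{-t}(1-\psi)v\|_2\le[v]$. ∎

The second estimate lets us remove the weight gradually, at the price of finitely many linear conditions. Let $T$ be given by Lemma 4, and put $\eta=1/(8Em)$. By Lemma 2(a), $\|e^{\eta T}\|_4\le1$.

**Lemma 6.** *Every subinterval of $(0,2]$ of length $\eta/2$ contains a number $\beta$ such that*
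$$\|e^{-\beta T}Gh\|_2\le E^C\|e^{-\beta T}h\|_{4/3}\tag{7}$$
*for all $h$ in a subspace $Y_\beta\subset L^2(U)$ of codimension at most $E^C$.*

*Proof.* On each cylinder of Lemma 2, take a real orthonormal Fourier basis $\{\phi(\theta)\}$, with $\phi''=-\omega^2\phi$ and $\omega\ge0$. Call a mode *low* if $\omega\le4$. There are at most $E^C$ low modes on all cylinders together. Choose $\beta$ at distance at least $E^{-C}$ from all their frequencies $\omega$.

Put $F=e^{-\beta T}Gh$ and $f=e^{-\beta T}h$. The functions $Gh$ and $e^{-\beta T}$ are bounded and lie in $H^1$, so $F\in H^1_0(U)$. Testing $\Delta Gh=h$ against $e^{-\beta T}F$ gives
$$\int|\nabla F|^2-\beta^2F^2|\nabla T|^2=\int fF .$$
On the cylinders, $|\nabla T|^2dA=dT\,d\theta$. The modes with $\omega>4$ therefore contribute at most $\frac14\|\nabla F\|_2^2$ to the subtracted term. Writing $F_\phi$ for the Fourier coefficients and using (3), we get
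$$\tfrac34\|\nabla F\|_2^2\le E\|f\|_{4/3}\|\nabla F\|_2+4\sum_{\phi\text{ low}}\|F_\phi\|_{L^2(a,b)}^2 .\tag{8}$$

For a low mode, let $P=\omega^2-(d/dT+\beta)^2$. For $g\in C_c^\infty(a,b)$, testing against $e^{-\beta T}g(T)\phi(\theta)$ and using (3) gives
$$|\langle PF_\phi,g\rangle|=\Big|\int f\,g(T)\phi(\theta)\,dA\Big|\le4E\|f\|_{4/3}\|g\|_{H^1}.$$
Extend this functional to $H^1(\mathbb R)$ by orthogonal projection onto $H_0^1(a,b)$. The symbol of $P$ is $(\omega-\beta-i\xi)(\omega+\beta+i\xi)$, whose modulus is at least $E^{-C}(1+\xi^2)$. The Fourier transform thus produces a function $\tilde F_\phi$, depending linearly on $h$, with
$$P\tilde F_\phi=PF_\phi\ \text{ on }(a,b),\qquad\|\tilde F_\phi\|_{L^2(\mathbb R)}\le E^C\|f\|_{4/3}.$$

The equality $F_\phi=\tilde F_\phi$ on $(a,b)$ imposes at most two linear conditions on $h$. Define $Y_\beta$ by these conditions for all low modes. Then (7) follows from (8) and (3). ∎

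### 2.4. Final steps

*Proof of Theorem 1.* Choose $0=\beta_0<\beta_1<\dots<\beta_J$ with gaps at most $\eta$, with $\beta_J\ge1$ and $J\le E^C$, such that Lemma 6 applies to $\beta_1,\dots,\beta_J$. For $\beta_0$, inequality (7) holds for all $h$, by (3). Counting dimensions, we find $s\le E^C$ and
$$0\ne v\in\mathrm{span}(u_{J+3},\dots,u_s)\quad\text{with}\quad(\Delta^{i+1}v)|_U\in Y_{\beta_i}\quad(1\le i\le J).$$

For $f\in H^2(M)$, the function $f-G\Delta f$ is the harmonic function on $U$ with the boundary values of $(1-\psi)f$. By the Dirichlet principle and (3), its $L^2$ norm is at most $E^C[f]$. So, for $0\le i\le J$,
$$\|e^{-\beta_iT}\Delta^iv\|_2\le E^C\big(\|e^{-\beta_iT}\Delta^{i+1}v\|_{4/3}+[\Delta^iv]\big).$$
By Hölder's inequality, the first norm on the right is at most $\|e^{-\beta_{i+1}T}\Delta^{i+1}v\|_2$ when $i<J$. When $i=J$, it is at most $\|e^{t-T}\|_4\|e^{-t}\Delta^{J+1}v\|_2$. Chaining these inequalities and using Lemmas 4 and 5, we find an integer $n$ with $s\le n\le E^C$ and
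$$\|v\|_{L^2(M)}\le e^n\sum_{j<n}[\Delta^jv].\tag{9}$$

We may assume $\Lambda\ge1$. Put $f=\Delta^{-n}v$, so that $\Delta^{2n}f=0$ off $S$. By finite propagation speed for the wave equation,
$$\cos(\tau\sqrt\Delta)f=Q(\tau):=\sum_{j<2n}\frac{(-1)^j\tau^{2j}}{(2j)!}\Delta^jf\qquad\text{on }O,\text{ for }|\tau|<r .$$
The spectral theorem gives $[Q(\tau)]\le2\Lambda^{1/2-n}\|v\|_{L^2(M)}$ for these $\tau$.

Markov's inequality says that differentiating a polynomial of degree at most $4n$ on $[-r,r]$ multiplies its supremum by at most $16n^2/r$. By duality it also holds for polynomials with values in a normed space. Since $\Delta^jv=\pm Q^{(2n+2j)}(0)$, inequality (9) yields
$$1\le2ne^n(16n^2/r)^{4n}\Lambda^{1/2-n}.$$
Thus $\Lambda\le E^C$, and (5) finishes the proof. ∎

## 3. Proof of Theorem 2

### 3.1. An isoperimetric inequality

The next lemma averages the boundary form of Simon's monotonicity formula [8]; see also [9].

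**Lemma 7.** *If $X:M\to\mathbb R^3$ is an isometric immersion, then every nonempty smooth domain $\Omega\subset M$ satisfies*
$$4\pi\le\int_\Omega H^2+4\sqrt{W(M)}\;\frac{|\partial\Omega|}{|\Omega|^{1/2}} .$$

*Proof.* Fix $X_0\in\mathbb R^3$ and $\rho>0$, and put $Y=(X-X_0)/\max(|X-X_0|,\rho)^2$. Its tangential part satisfies
$$\mathrm{div}\,Y^\top\ge\begin{cases}2\rho^{-2}-2|H|/\rho\ \ge\ \rho^{-2}-H^2,&|X-X_0|<\rho,\\ 2|Y^\perp|^2-2|H||Y^\perp|\ \ge\ -H^2/2,&|X-X_0|>\rho.\end{cases}$$
Integration over $M$ gives $|\{|X-X_0|<\rho\}|\le W\rho^2$. Hence, for every $X_0$,
$$\int_\Omega|X-X_0|^{-1}\le\int_0^\infty\min(|\Omega|,W/s^2)\,ds=2\sqrt{W|\Omega|}.\tag{10}$$
Next take $X_0=X(p)$ with $p\in\Omega$, integrate over $\Omega$, and let $\rho\to0$. This gives
$$2\pi-\frac12\int_\Omega H^2\le\int_{\partial\Omega}|X-X(p)|^{-1}.$$
Average over $p\in\Omega$ and apply (10). ∎

Since $K\le H^2$, Gauss–Bonnet also gives
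$$\int_M|K|\le2W(M)-2\pi\chi(M).\tag{11}$$

*Proof of Theorem 2(a).* Scale so that $|M|=1$, and let $|\Omega|\le1/2$. Adding the inequalities of Lemma 7 for $\Omega$ and its complement gives $\delta^2|\Omega|\le512\pi|\partial\Omega|^2$. By (11), Theorem 1 applies with $E\le C(1+\gamma+\delta^{-2})$. ∎

### 3.2. A sphere with a symmetric cluster of handles

We write points of $\mathbb R^3$ as $(w,X_3)\in\mathbb C\times\mathbb R$. Both of our constructions start from a slightly flattened sphere.

**Lemma 8.** *For small $\epsilon>0$ there is a smooth embedded sphere of revolution $\Sigma_\epsilon\subset\{X_3\ge0\}$ with $|H|\le1+\epsilon$ and area at most $4\pi$. It meets $\{X_3=0\}$ in a disc $\{|w|\le a\}$ with $a>0$, and it agrees with a unit sphere outside a graph over $\{|w|\le\epsilon\}$.*

*Proof.* Take a smooth nondecreasing function $\zeta(\rho)$ that vanishes exactly on some $[0,a]$, equals $1$ for $\rho\ge\epsilon$, and has $\rho\zeta'\le2\epsilon$. Define a radial graph $f$ by $f(0)=0$ and $f'/\sqrt{1+f'^2}=\rho\zeta$. Its mean curvature is $\zeta+\rho\zeta'/2$, and its slope is at most that of the unit sphere. For $\rho\ge\epsilon$ it lies on a unit sphere, which we use to close it up. ∎

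We use the following facts about the Lawson surfaces. For the symmetries, see also [12] and [13, §1.1].

**Theorem 4 (Lawson [10]; Kusner [11]; Heller–Heller–Traizet [13]).** *Let $\gamma\ge2$ and $k=\gamma+1$. There is an embedded minimal surface $\xi_{\gamma,1}\subset S^3\subset\mathbb C^2$ of genus $\gamma$ that contains the great circles through $(i^j,0)$ and $(0,e^{i\pi l/k})$, for all $j,l\in\mathbb Z$. It is invariant under $(z,w)\mapsto(\bar z,\bar w)$ and $(z,w)\mapsto(z,e^{i\pi/k}\bar w)$. Its area $A_\gamma$ is less than $8\pi$, and*
$$A_\gamma=8\pi-\frac{4\pi\log2}k+O(k^{-3}).$$

*Proof of Theorem 2(b).* Project $\xi_{\gamma,1}$ stereographically from its point $(1,0)$, by $(z,w)\mapsto(w,\mathrm{Im}\,z)/(1-\mathrm{Re}\,z)$. The image $P'$ is invariant under
$$\sigma(w,X_3)=(e^{i\pi/k}w,-X_3).$$
It contains $x=(0,1)$ and $y=(0,-1)$, which $\sigma$ exchanges.

The tangent plane of $\xi_{\gamma,1}$ at $(1,0)$ is the $w$-plane. So the single end of $P'$ is a graph $X_3=f(w)$ with $|\nabla^jf|=O(|w|^{-j})$ for $0\le j\le2$. Conformal invariance of $\int(H^2-K)$, in its trace-free form, and Gauss–Bonnet give $W(P')=A_\gamma-4\pi$.

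Cut $f$ off radially on $R\le|w|\le2R$. This changes the energy by $O(R^{-2})$. The result is a $\sigma$-invariant surface $P$ that agrees with the plane $X_3=0$ outside the compact connected piece $P_0=P\cap\{|w|\le2R\}$.

Scale $P$ by a small factor $c$. Form $M$ by replacing the flat disc of $\Sigma_\epsilon$ with $cP\cap\{|w|\le a\}$. Then $M$ is embedded and has genus $\gamma$, and
$$W(M)\le A_\gamma+O(R^{-2})+O(\epsilon).\tag{12}$$
In particular $W(M)<8\pi$ for large $R$ and small $\epsilon$.

On the flat annulus around $cP_0$, the map $\sigma$ is rotation by $\pi/k$. We extend $\sigma|_{cP_0}$ to the rest of $M$ by that rotation. The extension, still called $\sigma$, is an *intrinsic* isometry of $M$ of order $2k$.

Suppose $u\circ\sigma=-u$. Then $u$ has mean zero on $cP_0$. For small $c$, the Poincaré inequality gives $\int|\nabla u|^2\ge k^2\int u^2$ on that piece. The rest of $M$ is a surface of revolution whose parallels have radius at most $1$. There the angular frequencies of $u$ are odd multiples of $k$, so the same inequality holds.

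Now let $\varphi$ be an eigenfunction with eigenvalue less than $k^2$. The function $u=\sum_{j=0}^{2k-1}(-1)^j\varphi\circ\sigma^j$ lies in the same eigenspace and satisfies $u\circ\sigma=-u$, so it vanishes. Evaluating it at $x$ gives $\varphi(x)=\varphi(y)$.

Finally, the spherical harmonics of degree less than $k$ span a space of dimension $k^2$ with Rayleigh quotients at most $k(k-1)$. They can be approximated in $H^1$ by functions vanishing near the south pole. For small $\epsilon$ these are functions on $M$, so $\lambda_{k^2-1}(M)<k^2$. Hence $\Phi^{k^2-1}(x)=\Phi^{k^2-1}(y)$ for every basis. ∎

### 3.3. Final steps

**Theorem 5 (Kuwert–Li–Schätzle [14]).** *The infimum of $W$ over closed orientable surfaces of genus $\gamma$ immersed in $\mathbb R^3$ tends to $8\pi$ as $\gamma\to\infty$.*

*Proof of Theorem 2(c).* If $w<8\pi$, Theorem 5 bounds the genus, and part (a) gives $D(w)<\infty$. Part (b) gives $D(w)=\infty$ for $w\ge8\pi$. By (12), $D(8\pi-\delta)\ge(\gamma+1)^2$ whenever $A_\gamma<8\pi-\delta$. The expansion in Theorem 4 then gives the stated rate. ∎

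**Remark 1.** A recent preprint of Heller and Heller [15] shows that $\xi_{\gamma,1}$ minimizes $W$ in its genus for all large $\gamma$. With that result, $W\le8\pi-\delta$ forces $\gamma\le C/\delta$, and Theorem 2 gives
$$\delta^{-2}\le D(8\pi-\delta)\le\delta^{-C}$$
for small $\delta$. Nothing else in this paper depends on [15].

## 4. Proof of Theorem 3

For (a), scale so that $|M|=1$. Then $H^2\le h:=H_0^2A$, and Lemma 7 gives
$$|\Omega|\le h\,|\partial\Omega|^2\quad\text{whenever }|\Omega|\le2\pi/h.\tag{13}$$
Now apply (11) and Theorem 1. Part (b) follows from Theorem 2(c), since $W\le H_0^2A$.

For (c), fix $N$ and a small $\epsilon>0$. By scale invariance, it suffices to build an embedded surface with $|H|\le1+\epsilon$, area at most $8\pi+C\epsilon$, and $d_->N$. We join two flattened spheres by a ring of catenoidal necks, as in doubling constructions [16]. Many small necks act on the spectrum like a weld along the ring; compare [17]. We first arrange a nondegenerate failure of injectivity on the welded space. We then transfer it to smooth surfaces by a stability argument of the kind used by Colin de Verdière [18].

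### 4.1. The welded space

Let $\Lambda$ exceed the first $N+1$ Dirichlet eigenvalues of the unit hemisphere. The surfaces we build contain such a hemisphere, so they have $\lambda_N<\Lambda$.

Take $\Sigma_\epsilon$ and $a$ from Lemma 8. Choose $\rho<a/2$ so small that a flat disc of radius $\rho$ has first Dirichlet eigenvalue greater than $2\Lambda$. We span the circle $\Gamma=\{|w|=\rho,\ X_3=0\}$ by four discs of revolution.

- $D^+$ is the graph of a radial function $f\ge0$ supported in $\{|w|<\rho/2\}$, with $f(0)>0$. Near its center $x$ it is a cap of a round sphere of large radius $R$. We take $f$ so small in $C^2$ that $|H|<1$, the area is less than $\pi\rho^2+\epsilon$, and the first Dirichlet eigenvalue still exceeds $2\Lambda$.
- $D^-$ is the mirror image of $D^+$ in $\{X_3=0\}$. Its center is $y$.
- $B^+$ is $\Sigma_\epsilon$ with the flat disc inside $\Gamma$ removed.
- $B^-$ is the mirror image of $c\Sigma_\epsilon$ with the flat disc inside $\Gamma$ removed, where $1<c<1+\epsilon$.

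By scaling and domain monotonicity, each Dirichlet eigenvalue of $B^-$ strictly decreases in $c$. Avoiding countably many values of $c$, we make the Dirichlet spectra of $B^+$ and $B^-$ disjoint.

Consider the Dirichlet energy on rotationally invariant functions that are $H^1$ on each disc and have a common value on $\Gamma$. Let $0=\mu_0<\mu_1\le\cdots$ be its eigenvalues. An eigenfunction solves the eigenvalue equation on each disc, and its four outward derivatives on $\Gamma$ sum to zero.

Suppose an eigenfunction with eigenvalue below $2\Lambda$ vanished on $\Gamma$. It would vanish on $D^\pm$ and on at least one of $B^\pm$. On the remaining disc it would have zero Cauchy data, so it would vanish there too. Hence these eigenfunctions are nonzero on $\Gamma$, and their eigenvalues are simple. After increasing $\Lambda$ slightly, we may assume $\mu_n<\Lambda<\mu_{n+1}$ for some $n$.

**Lemma 9.** *There is a smooth family $D^+_\xi$, for $\xi$ near $0$ in $\mathbb R^n$, of rotationally symmetric deformations of $D^+=D^+_0$, supported in the punctured cap, with the following property. If $f_j^\xi$ is the $j$-th eigenfunction of the deformed welded space, then*
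$$F(\xi):=\big(f^\xi_j(x)/f^\xi_j(y)-1\big)_{1\le j\le n}=\xi+o(|\xi|).$$

*Proof.* For any such family, the eigenvalues $\mu_j(\xi)$ are continuous. For $\lambda<\Lambda$, let $h_\lambda^\xi>0$ solve $\Delta h=\lambda h$ on $D_\xi^+$ with boundary value $1$. Then
$$F_j(\xi)=h^\xi_\lambda(x)/h^0_\lambda(x)-1\qquad\text{at }\lambda=\mu_j(\xi).$$
The right side is smooth in $(\xi,\lambda)$ and vanishes at $\xi=0$. So $dF_j(0)$ exists and may be computed with $\lambda=\mu_j$ fixed.

A normal displacement of the cap by $R\psi/2$ changes its metric $g$ to first order by $\psi g$. Differentiating the equation gives $(\Delta-\lambda)\dot h=\lambda\psi h_\lambda^0$, and so
$$\dot h(x)=\lambda\int\psi\,h^0_\lambda\,g_\lambda .$$
Here $g_\lambda$ is the Dirichlet Green function of $\Delta-\lambda$ on $D^+$ with pole $x$. It suffices to show that the radial functions $h^0_{\mu_j}g_{\mu_j}$, $1\le j\le n$, are linearly independent on the punctured cap. We can then choose radial test functions $\psi_1,\dots,\psi_n$ for which the displacement $\frac R2\sum\xi_i\psi_i$ gives $dF(0)=I$.

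In the variable $s=\sin^2(\mathrm{dist}_x/2R)$, the radial equation on the cap is $(s(1-s)Z')'+\lambda R^2Z=0$. Its regular solution is
$$Z_\lambda(s)=\sum_{i\ge0}\frac{s^i}{(i!)^2}\prod_{l=0}^{i-1}\big(l(l+1)-\lambda R^2\big).$$
We have $h_\lambda^0=h_\lambda^0(x)Z_\lambda$, and $g_\lambda+\frac1{4\pi}Z_\lambda\log s$ is analytic at $s=0$. Taking coefficients of $\log s$ turns a nontrivial relation among the products into one among the $Z_{\mu_j}^2$.

The coefficient of $s^i$ in $Z_\lambda^2$ is a polynomial in $\lambda$ of degree exactly $i$, because all its leading contributions have sign $(-1)^i$. Since the $\mu_j$ are distinct, the Vandermonde determinant excludes such a relation. ∎

Fix a small closed ball $\mathcal B\subset\mathbb R^n$ about $0$ such that $F(\xi)\cdot\xi>0$ on $\partial\mathcal B$. We take it so small that, for $\xi\in\mathcal B$, the disc $D_\xi^+$ lies in $\{X_3\ge0\}$ and all the strict inequalities above persist.

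### 4.2. Replacing the weld by necks

For a large integer $k$, put
$$p_l=\rho e^{2\pi il/k},\qquad b=\rho/k,\qquad\tau=k^{-4},\qquad h_k=\tau\,\mathrm{arccosh}(b/\tau).$$
Raise $D_\xi^+\cup B^+$ by $h_k$, and lower $D^-\cup B^-$ by $h_k$. Over each of the disjoint discs $\{s:=|w-p_l|\le b\}$, replace the two flat sheets by the catenoid
$$X_3=\pm\tau\,\mathrm{arccosh}(s/\tau),$$
interpolated to the heights $\pm h_k$ by a radial cutoff on $b/2\le s\le b$.

The interpolating graphs have second derivatives $O(\tau/b^2)=O(k^{-2})$, and the necks have total area $O(kb^2)$. For large $k$ we obtain smooth embedded surfaces $M_{k,\xi}$ with $|H|\le1+\epsilon$ and area at most $8\pi+C\epsilon$. They are invariant under rotation by $2\pi/k$, which fixes $x$ and $y$. Let $\mu_j^k(\xi)$ be their eigenvalues on invariant functions.

**Lemma 10.** *Let $k\to\infty$ and $\xi_k\to\xi$ in $\mathcal B$. Then $\mu^k_j(\xi_k)\to\mu_j(\xi)$ for each $j$. Along subsequences, the normalized eigenfunctions converge locally uniformly off $\Gamma$ to corresponding normalized eigenfunctions of the welded space.*

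*Proof.* Lipschitz functions that are constant near $\Gamma$ are dense in the form domain of the welded space. They transplant to $M_{k,\xi_k}$ with converging energies and norms. Hence $\limsup\mu_j^k(\xi_k)\le\mu_j(\xi)$.

Conversely, take orthonormal invariant eigenfunctions on $M_{k,\xi_k}$. By elliptic estimates they subconverge smoothly off $\Gamma$ to rotationally invariant functions. The energy of the $j$-th limit is at most the limit of $\mu_j^k(\xi_k)$. The eigenfunctions are bounded in $L^4$ by (13) and (4), whose proof used only (1). So no $L^2$ mass is lost at $\Gamma$, and the limits are orthonormal.

We check that the four boundary values of each limit agree. By invariance, the energy on each neck is $O(1/k)$. A neck is a surface of revolution of conformal length $O(\log k)$. So the means over its two boundary circles $\{s=b\}$ differ by $O(\sqrt{(\log k)/k})$.

On either sheet, consider the cell
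$$\{\,\big||w|-\rho\big|\le2b,\ \ |\arg(w/p_l)|\le\pi/k,\ \ s\ge b\,\}.$$
It also carries energy $O(1/k)$. After scaling by $1/b$, the cells converge to a fixed rectangle with a disc removed, so their trace and Poincaré inequalities are uniform. The mean over $\{s=b\}$ therefore differs by $O(k^{-1/2})$ from the means over the arcs $|w|=\rho\pm2b$. By invariance, the latter are the means over the full circles. For small fixed $\delta>0$, these differ by $O(\sqrt\delta)$ from the means over $|w|=\rho\pm\delta$. Letting $k\to\infty$ and then $\delta\to0$ shows that the four boundary values agree.

The limits thus lie in the form domain. The variational characterization of eigenvalues, applied inductively in $j$, proves the lemma. ∎

### 4.3. Final steps

*Proof of Theorem 3(c).* By Lemma 10 and compactness of $\mathcal B$, the following holds for all large $k$ and all $\xi\in\mathcal B$. The surface $M_{k,\xi}$ has exactly $n$ invariant eigenvalues in $(0,\Lambda)$. They are simple among invariant functions, and their eigenfunctions $f_j^{k,\xi}$ do not vanish at $y$. The maps
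$$F^k(\xi)=\big(f_j^{k,\xi}(x)/f_j^{k,\xi}(y)-1\big)_{1\le j\le n}$$
are therefore continuous, and by Lemma 10 they converge uniformly to $F$. For large $k$ we have $F^k(\xi)\cdot\xi>0$ on $\partial\mathcal B$. Brouwer's theorem gives $\xi\in\mathcal B$ with $F^k(\xi)=0$.

Let $\varphi$ be any eigenfunction of this $M_{k,\xi}$ with eigenvalue less than $\Lambda$. Averaging over the rotations changes neither $\varphi(x)$ nor $\varphi(y)$. The average is a constant or a multiple of some $f_j^{k,\xi}$, so $\varphi(x)=\varphi(y)$. Since $\lambda_N<\Lambda$, we conclude that $\Phi^N(x)=\Phi^N(y)$ for every basis. ∎
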